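# On the Exact Price of Cross-Validated Variable Selection for Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The variables of a discriminant rule are often chosen by minimizing the cross-validated misclassification error over subsets. We determine, with exact constants, what this costs for two normal classes when the dimension $p$ grows with the sample size $n$. For quadratic discriminant analysis with $p\gg n^{1/4}$, $V$-fold cross-validation gives an excess error asymptotic to
$$(1-1/V)^{3/2}\,(8\pi_+\pi_-/\pi)^{1/2}\;n^{-1/2}\log(p/n^{1/4}),$$
where $\pi_\pm$ are the class probabilities. The class means and covariances do not enter. For polynomial $p$, the BIC studied by Zhang and Wang (2009) has excess error $O_p(n^{-1}\log n)$ on the same candidates. For linear discriminant analysis with $p=o(n)$, cross-validation keeps half of a collection of independent weak variables. This holds whether they are irrelevant or have $z$-scores of nearly $(n/p)^{1/6}$. It can therefore be worse than no selection by an unbounded factor.

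KEY WORDS: BIC; Cross-Validation; Discriminant Analysis; Overfitting; Wrapper

## 1. INTRODUCTION

There are two standard ways to select variables for a discriminant rule. One minimizes a penalized likelihood, such as the BIC of Raftery and Dean (2006). Zhang and Wang (2009) proved this criterion selection consistent in fixed dimension; see also Maugis et al. (2011). The other is the wrapper of Kohavi and John (1997), which minimizes the cross-validated misclassification error (CV). The wrapper estimates the very loss of interest, and in linear regression cross-validation can predict efficiently even when it selects inconsistently (Shao, 1997). One might therefore expect the wrapper to classify well. Yet in every experiment of Zhang and Wang (2009), it gave both larger models and larger test errors than the BIC. This raises the question of how much accuracy the wrapper loses.

That wrappers can overfit is well documented (Ng, 1998; Reunanen, 2003; Cawley and Talbot, 2010). Oracle inequalities bound the loss from above. For hold-out selection from a list $\mathcal M$, under the margin condition satisfied by normal classes, their remainder is of order $(\log|\mathcal M|/n)^{2/3}$ (Massart, 2007). Lower bounds of that order concern specially constructed lists and distributions (Lecué, 2007). Yang (2006) gave sufficient conditions for cross-validation to find the better of two classifiers, and Hall and Kang (2005) showed that it chooses the bandwidths of a kernel classifier poorly. Recent work on its fluctuations treats a single rule or a pair of rules (Austern and Zhou, 2020; Bayle et al., 2025; Nachum et al., 2026). To our knowledge, none of this determines the size or the error of the model returned by a search over exponentially many subsets.

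We determine both. For quadratic discriminant analysis (QDA), the wrapper turns the parametric rate $n^{-1}$ into $n^{-1/2}$ times a logarithm, with a constant that does not depend on the two normal populations. For linear discriminant analysis (LDA), it does no better on weak variables than tossing a coin for each. The proofs resample the labels near the decision boundary. This reduces the minimum of CV to that of an explicit Gaussian process indexed by subsets.

Section 2 describes the model and states the results. Section 3 evaluates them in two examples. All proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model and Notations

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)\in\{-1,+1\}\times\mathbb R^p$, with $P(Y=\pm1)=\pi_\pm>0$. Without a subscript, $\pi$ is the usual constant. Write $X_{(\mathcal S)}$ for the subvector indexed by $\mathcal S\subset\mathcal S_F=\{1,\dots,p\}$.

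Let $\mathcal T=\{1,\dots,s\}$ and $U=X_{(\mathcal T)}$. The law of $(Y,U)$ is fixed, with $U\mid Y=y\sim N(\mu_y,\Sigma_y)$ and $\Sigma_y$ positive definite. The other $q=p-s$ variables satisfy
$$X_{(\mathcal T^c)}=\alpha+BU+\Sigma_\varepsilon^{1/2}e,\qquad e\mid(Y,U)\sim N(Y\beta/2,\,I_q).\tag{2.1}$$
Here $q,\alpha,B,\beta$ and the positive definite matrix $\Sigma_\varepsilon$ may depend on $n$. When $\beta=0$, this is model (2.2) of Zhang and Wang (2009) with two classes, and the variables outside $\mathcal T$ are irrelevant. A small nonzero $\beta$ makes them weakly relevant.

Let $f(u)$ be the log odds of $Y=+1$ given $U=u$, a polynomial of degree at most two. The log odds given $X$ are $f(U)+\beta^\top e$. For a function $h$, let $R(h)=P\{Y\ne\operatorname{sgn}h(X)\}$, with $\operatorname{sgn}0=1$. Let $R^*$ be the Bayes error. We assume two conditions throughout.

**(C1)** The function $f$ has a zero, and $\nabla f\neq0$ at every zero.

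**(C2)** There is $c_0>0$ such that, for all large $n$, every classifier that ignores some variable in $\mathcal T$ has error at least $R^*+c_0$.

Under (C1), $f(U)$ has a density $\omega\in(0,\infty)$ at zero.

### 2.2. The CV Criterion

Fix $V\ge2$ and split the sample, independently of the data, into $V$ folds of equal size. Let $v(i)$ be the fold containing $i$, and let $m=n(1-1/V)$.

Let $\hat f_{\mathcal S,v}$ be the log odds fitted by normal maximum likelihood to $(Y_i,X_{i(\mathcal S)})$, with fold $v$ left out. QDA uses separate covariance matrices and LDA a pooled one. If the fit does not exist, set it equal to one. The index $v=0$ denotes the fit to the whole sample. Given a candidate set $\mathcal M$, the wrapper selects
$$\hat{\mathcal S}\in\operatorname*{argmin}_{\mathcal S\in\mathcal M}\mathrm{CV}(\mathcal S),\qquad \mathrm{CV}(\mathcal S)=\frac1n\sum_{i=1}^nI\{Y_i\ne\operatorname{sgn}\hat f_{\mathcal S,v(i)}(X_i)\}.\tag{2.2}$$
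Ties may be broken in any way. The selected model is refitted to all the data, and its excess error is $\mathcal E(\hat{\mathcal S})$, where $\mathcal E(\mathcal S)=R(\hat f_{\mathcal S,0})-R^*$.

### 2.3. The Quadratic Rule

Define
$$L=\log\frac{p}{n^{1/4}},\qquad \rho_n=\Big(\frac{8\pi_+\pi_-m}{\pi}\Big)^{1/2}\frac Ln,\qquad k_n=\Big(\frac{8\pi_+\pi_-m\rho_n}{\omega}\Big)^{1/2}.\tag{2.3}$$
Thus $\rho_n\asymp L/\sqrt n$ and $k_n\asymp n^{1/4}L^{1/2}$. Let $\mathcal M=\{\mathcal S:|\mathcal S|\le d_n\}$, where $d_n/k_n\to\infty$ and $d_n=o(\sqrt n)$. The latter requirement says that each candidate has $o(n)$ parameters. When $p=o(\sqrt n)$, one may take all subsets. Let $\lambda_n$ be the largest eigenvalue of the correlation matrix of $\Sigma_\varepsilon$.

**Theorem 1.** *Consider QDA with $\beta=0$. Suppose that $L\to\infty$, $L=o(\sqrt n)$ and $\log\lambda_n=o(L)$. Then $P(\hat{\mathcal S}\supset\mathcal T)\to1$ and, in probability,*
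$$\frac{|\hat{\mathcal S}|}{k_n}\to1,\qquad \frac{\mathcal E(\hat{\mathcal S})}{\rho_n}\to1-\frac1V,\qquad \frac{R^*-\mathrm{CV}(\hat{\mathcal S})}{\rho_n}\to1 .$$

The proof is in Appendix B. It shows that adding $tk_n$ irrelevant variables raises the true error of the fold fits by about $t^2\rho_n$. Meanwhile the luckiest subset of that size gains about $2t\rho_n$ from validation noise. The wrapper settles at $t=1$. Its reported error then lies as far below the Bayes error as the true error of its fold fits lies above it.

The populations affect $k_n$ through $\omega$, but they cancel from $\rho_n$. The size limit $d_n$ and the correlations among the irrelevant variables also disappear.

For comparison, let $\hat{\mathcal S}_{\rm BIC}$ minimize criterion (2.7) of Zhang and Wang (2009) over the same $\mathcal M$. Under candidate $\mathcal S$, that criterion models $X_{(\mathcal S)}$ by QDA and the other variables by a normal regression on $X_{(\mathcal S)}$ common to both classes. Up to an additive term free of $\mathcal S$, its penalty is $\frac12|\mathcal S|(|\mathcal S|+3)\log n$.

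**Proposition 1.** *Under the conditions of Theorem 1, if $\log p=O(\log n)$, then $|\hat{\mathcal S}_{\rm BIC}|=O_p(1)$ and $\mathcal E(\hat{\mathcal S}_{\rm BIC})=O_p(n^{-1}\log n)$.*

The proof is in Appendix C. For $p=n^a$ with any $a>1/4$, the wrapper's excess error is thus larger than the BIC's by a factor of order at least $\sqrt n$.

### 2.4. The Linear Rule

Now let $\Sigma_+=\Sigma_-$, let $\Sigma_\varepsilon$ be diagonal, and let $\beta=(\delta,\dots,\delta)^\top$ with $\delta=\delta_n\ge0$. Put
$$\kappa=(\pi_+\pi_-)^{-1}+(\mu_+-\mu_-)^\top\Sigma_+^{-1}(\mu_+-\mu_-),\qquad z_n=\delta\,(n/\kappa)^{1/2}.$$
Then $z_n$ is the coefficient of a weak variable divided by its asymptotic standard error.

**Theorem 2.** *Consider LDA in this model, with $p\to\infty$, $p=o(n)$, and $\mathcal M$ consisting of all subsets.*

*(a) Suppose that $z_n=o\{(n/p)^{1/6}\}$. Then $P(\hat{\mathcal S}\supset\mathcal T)\to1$ and, for any nonrandom sets $J\subset\mathcal T^c$,*
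$$|\hat{\mathcal S}\cap J|=\frac{|J|}2+o_p(p),\qquad \mathcal E(\hat{\mathcal S})=\{1+o_p(1)\}\frac{\omega\kappa p}{8n}(1+z_n^2).$$
*If also $z_n\to z\in[0,\infty]$, then $\mathcal E(\hat{\mathcal S})/\mathcal E(\mathcal S_F)\to(1+z^2)/2$ in probability.*

*(b) Suppose that $z_n(p/n)^{1/6}\to\infty$ and $p\delta^2\to0$. Then $|\hat{\mathcal S}|/p\to1$ in probability.*

The proof is in Appendix D. When $\delta=0$, the search removes only half of the excess error caused by the irrelevant variables. When $z>1$, the search is harmful. Part (b) shows that the exponent $1/6$ is sharp.

These theorems concern two classes, a fixed number of folds, and the global minimizer of CV. They do not say how far a greedy search will get. For QDA, however, any search pays for its apparent progress. Fix $x\in(0,1]$. Appendix B shows that, uniformly over all $\mathcal S\in\mathcal M$ with $\mathrm{CV}(\mathcal S)\le R^*-x\rho_n$,
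$$\mathcal E(\mathcal S)\ge(1-1/V)\{(1-\sqrt{1-x})^2-o_p(1)\}\rho_n.\tag{2.4}$$

## 3. EXAMPLES

The figures below evaluate the limits of Section 2 and are not simulation results. The approximation in Theorem 1 neglects terms of relative order $\log L/L$, so it should not be expected to be accurate in small samples.

*Example 1.* Take Example 1 of Zhang and Wang (2009) with equal class probabilities, and let the number of independent noise variables grow. The only critical point of $f$ is a saddle, at which $f\approx-3.49$. The decision boundary is therefore a nondegenerate hyperbola, and (C1) and (C2) hold. By Theorem 1, $\sqrt n\,\mathcal E(\hat{\mathcal S})/L$ tends to about $0.28$, $0.57$ and $0.68$ for $V=2$, $5$ and $10$. The same numbers apply to every other pair of equally likely normal classes satisfying the conditions.

*Example 2.* In Theorem 2, take $p\asymp n^{1/2}$ and $\delta=n^{-0.43}$. Each weak variable has a $z$-score of order $n^{0.07}$, which is eventually far beyond the Bonferroni threshold. The wrapper nevertheless discards half of them. Its excess error has order $n^{-0.36}$, against the classical order $p/n=n^{-0.5}$ for LDA without selection.

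## APPENDIX

### Appendix A. Useful Lemmas

Constants $c,C>0$ do not depend on $n$ or $p$. We identify $X$ with $(U,e)$, and $\mathcal T^c$ with $\{1,\dots,q\}$. All polynomials have degree at most two, and $\|g\|$ is the $L^2$ norm under $N(0,I_p)$. We use the following standard facts; see Boucheron et al. (2013) for the inequalities.

**(F1)** A polynomial $g$ in standard normal variables satisfies $E|g|^j\le j!\,(C\|g\|)^j$.

**(F2)** (Bernstein.) Suppose that $n$ independent centered variables have $j$th absolute moments at most $a\,j!\,C^j$ for all $j\ge2$. With probability at least $1-2e^{-x}$, their average is at most $C'\{(ax/n)^{1/2}+x/n\}$ in absolute value.

**(F3)** Let $Z,Z'$ be centered Gaussian processes on $K$ points.

- If every increment variance of $Z$ exceeds that of $Z'$ by at most $a\ge0$, then $E\max Z\le E\max Z'+(a\log K)^{1/2}$. This is the Sudakov–Fernique inequality, applied after adding independent $N(0,a/2)$ variables to $Z'$.
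- If all increment variances between distinct points are at least $a$, then $E\max Z\ge c(a\log K)^{1/2}$.
- The variance of $\max Z$ is at most the largest variance of $Z$.

**(F4)** A convex $a$-Lipschitz function of independent variables in $[-2,2]$ has variance at most $Ca^2$.

**(F5)** (Lévy's Brownian field.) On any Euclidean space there is a centered Gaussian process that vanishes at the origin and has increment variances $|x-x'|$.

Let $p_U$ be the density of $U$. Let $\nu_0$ be the measure on $\{f=0\}$ with density $p_U/|\nabla f|$ relative to surface measure. Its mass is $\omega$. Put $\nu=\nu_0\times N(0,I_q)$ and
$$\chi_g=\{\operatorname{sgn}f-\operatorname{sgn}(f+g)\}/2,\qquad \eta(X)=E(Y\mid X)=\tanh\{(f(U)+\beta^\top e)/2\}.$$
The misclassification loss of $f+g$ minus that of $f$ is $Y\chi_g(X)$.

**Lemma 1.** *We have $\int g^2d\nu\le C\|g\|^2$ and $P\{|f(U)|\le t\}\le Ct$. Moreover, as $r\to0$, uniformly in $q$ and over $\|g\|,\|g'\|,|\beta|\le r$,*
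$$P\{\chi_g(X)\ne\chi_{g'}(X)\}=\int|g-g'|\,d\nu+o(r),\tag{A.1}$$
$$R(f+g)-R^*=\frac14\int(g-\beta^\top e)^2d\nu+o(r^2).\tag{A.2}$$

*Proof.* We first note that $|f|+|\nabla f|\ge c$ everywhere. If the affine map $\nabla f$ has no zero, it is bounded away from zero. If it vanishes at $u_0$, then $|f(u)-f(u_0)|\le C|\nabla f(u)|^2$, and $f(u_0)\ne0$ by (C1).

Hence, where $|f|$ is small, some partial derivative is bounded away from zero. On each line, $f$ has at most two monotone pieces. It follows that $\{|f|\le t,\ |u|\le K\}$ has volume at most $CtK^s$ for all $t>0$ and $K\ge1$. Summing over unit shells gives, for each fixed $j$ and all $K\ge0$,
$$E\big[(1+|U|)^jI\{|f(U)|\le t(1+|U|^2),\ |U|\ge K\}\big]\le C_j\,t\,e^{-cK^2}.\tag{A.3}$$
By the coarea formula, $\nu_0$ therefore has all moments. This proves the first two claims.

Let $a,a'$ be polynomials in $u$ with coefficients bounded by $t$, and let $b$ be a number with $|b|\le t$. Then
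$$P\{\chi_a(U)\neq\chi_{a'}(U)\}=\int|a-a'|\,d\nu_0+t\,\epsilon_1,$$
$$E\Big[\tanh\Big\{\frac{f(U)+b}2\Big\}\chi_a(U)\Big]=\frac14\int(a^2-2ab)\,d\nu_0+t^2\epsilon_2,$$
where $\epsilon_1,\epsilon_2$ are bounded and tend to zero uniformly as $t\to0$. To see this on a bounded region, use $y=f(u)$ as a coordinate near $\{f=0\}$. To first order, the first event is an interval in $y$ of length $|a-a'|$. The second integrand contributes $\int_0^{-a}(y+b)\,dy/2$. Inequality (A.3) controls the complement of the region and gives the boundedness of $\epsilon_1,\epsilon_2$.

Apply these formulas for fixed $e$, with $a=g(\cdot,e)$, $a'=g'(\cdot,e)$ and $b=\beta^\top e$. By (F1), we may take $t=t(e)$ with all moments of $t/r$ bounded. Integration over $e\sim N(0,I_q)$ therefore leaves errors $o(r)$ and $o(r^2)$.

The density of $X$ relative to its law at $\beta=0$ differs from one by at most $\exp(|\beta^\top e|/2+|\beta|^2/8)-1$. This bound depends only on $e$ and has $L^2$ norm $O(r)$. The change of measure thus adds errors $O(r^2)$ and $O(r^3)$. We obtain (A.1) and
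$$R(f+g)-R(f)=E(\eta\chi_g)=\frac14\int(g^2-2g\beta^\top e)\,d\nu+o(r^2).$$
Subtracting the case $g=\beta^\top e$ gives (A.2). ∎

We next introduce the resampling. Given a sequence $r\to0$, put $w=r^{2/3}$ and define the strip
$$\mathcal W=\{|f(u)|\le w,\ |\beta^\top e|\le w\}.$$
If $X_i\notin\mathcal W$, let $\tilde Y_i=Y_i$. Otherwise draw $\tilde Y_i$ afresh from the conditional law of $Y$ given $X=X_i$. The sample $(\tilde Y_i,X_i)_{i\le n}$ has the same law as the original one. Let $\mathcal G$ be the $\sigma$-field it generates. A tilde marks quantities computed from it.

Suppose each fold is assigned at most $e^x$ functions of $(X,Y,\tilde Y)$ that are bounded by 3 and determined by the triples outside that fold. Let $a$ be their largest conditional second moment. By (F2), with probability at least $1-2Ve^{-x}$, every fold average is within
$$C\{(ax/n)^{1/2}+x/n\}\tag{A.4}$$
of its conditional mean.

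In both theorems, $\log|\mathcal M|=o(n)$. Hence (A.4) and (C2) give $\mathrm{CV}(\mathcal S)\ge R^*+c_0-o_p(1)$ uniformly over candidates $\mathcal S\not\supset\mathcal T$. Since $\mathrm{CV}(\mathcal T)=R^*+o_p(1)$, we need only consider $\mathcal S=\mathcal T\cup A$ with $A\subset\mathcal T^c$. Write $\hat{\mathcal S}=\mathcal T\cup\hat A$, $g_{A,v}=\hat f_{\mathcal T\cup A,v}-f$, and
$$\mathrm{CV}(\mathcal T\cup A)=R_n+D(A)+N(A),\qquad D(A)=\frac1V\sum_{v=1}^V\{R(f+g_{A,v})-R(f)\}.\tag{A.5}$$
Here $R_n$ is the empirical error of $\operatorname{sgn}f$, and $N(A)$ is the validation noise.

**Lemma 2.** *Let $\mathcal F$ be a nonrandom family of subsets with $\log|\mathcal F|\le H$. Suppose that $H\to\infty$, $H=O(nr^2)$ and $|\beta|\le r\to0$. Suppose also that, uniformly over $A\in\mathcal F$ and $1\le v\le V$,*
$$\|g_{A,v}\|=O_p(r),\qquad\|g_{A,v}-\tilde g_{A,v}\|=o_p(r).$$
*Given $\mathcal G$, let $Z$ be a centered Gaussian process such that, uniformly over $A,A'\in\mathcal F$,*
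$$n\operatorname{var}\{Z(A)-Z(A')\mid\mathcal G\}=\frac1V\sum_{v=1}^V\int|g_{A,v}-g_{A',v}|\,d\nu+o_p(r).\tag{A.6}$$
*Put $\Lambda=(rH/n)^{1/2}$. Then $\max_{\mathcal F}|N|=O_p(\Lambda)$ and, for any $\mathcal G$-measurable nonempty $\mathcal F'\subset\mathcal F$,*
$$\min_{\mathcal F'}N=-E\big(\max_{\mathcal F'}Z\mid\mathcal G\big)+o_p(\Lambda).$$

*Proof.* Note that $H/n=o(\Lambda)$ and $\Lambda=o(r)$. The first claim follows from (A.1) and (A.4). For the second, put
$$\xi_i=\{Y_i-\eta(X_i)\}I(X_i\in\mathcal W),\qquad c_{Ai}=\chi_{\tilde g_{A,v(i)}}(X_i)I(X_i\in\mathcal W),\qquad W(A)=\frac1n\sum_ic_{Ai}\xi_i.$$
Given $\mathcal G$, the $c_{Ai}$ are constants and the $\xi_i$ are independent and centered. On the strip, $|\eta|\le w$, so $\xi_i$ has conditional variance $1-O(w^2)$ there.

*Step 1: $N$ is close to $W$.* The difference $N(A)-W(A)$ is an average of centered fold averages of
$$Y\chi_g-\xi\chi_{\tilde g}=Y(\chi_g-\chi_{\tilde g})+(Y-\xi)\chi_{\tilde g},$$
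where $g=g_{A,v}$. The first term has conditional second moment $o_p(r)$ by (A.1). The second is bounded by $w|\chi_{\tilde g}|$ on the strip. Off the strip, it vanishes unless $|\tilde g|>w$ or $|\beta^\top e|>w$. By (F1) and Markov's inequality, this has probability $O_p\{(r/w)^6\}=O_p(r^2)$. These bounds are uniform in $A$, so (A.4) gives $\max_{\mathcal F}|N-W|=o_p(\Lambda)$.

*Step 2: the variances of $W$.* Apply (A.4), with $x=2H$, to the functions
$$(\chi_{\tilde g_{A,v}}-\chi_{\tilde g_{A',v}})^2(1-\eta^2)I(X\in\mathcal W).$$
Together with (A.1) and the bound off the strip, this shows that $W$ satisfies (A.6). In the same way, $\max_A\sum_ic_{Ai}^2=O_p(nr)$. By (F4), $\min_{\mathcal F'}W$ has conditional variance $O_p(r/n)=o_p(\Lambda^2)$.

*Step 3: normal replacement.* We use Lindeberg's method with a smoothed minimum, as in Chatterjee (2005). For $b>0$, let
$$F(\xi)=-b^{-1}\log\sum_{A\in\mathcal F'}e^{-bW(A)}.$$
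This is within $H/b$ of $\min_{\mathcal F'}W$, and $|\partial_i^3F|\le Cb^2n^{-3}$. There are $O_p(nw)$ observations in the strip. Replace their $\xi_i$, one at a time, by normal variables with the same conditional mean and variance. Taylor's formula shows that the conditional expectation of the minimum changes by at most $2H/b+O_p(b^2w/n^2)$. With $b=(Hn^2/w)^{1/3}$, this is
$$O_p\{(H/n)^{2/3}w^{1/3}\}=O_p\{\Lambda(w^2/r)^{1/6}\}=o_p(\Lambda).$$
The resulting Gaussian process and $Z$ have increment variances that differ by $o_p(r/n)$. By (F3), their expected minima differ by $o_p(\Lambda)$. The symmetry of $Z$ completes the proof. ∎

The next lemma produces the fraction one half in Theorem 2. Its proof perturbs a Gaussian process by an independent copy, a device also used to study near-maxima by Ding et al. (2015). We write $\triangle$ for symmetric difference and call $|A\triangle A'|$ the distance between $A$ and $A'$.

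**Lemma 3.** *Let $Z$ be a centered Gaussian process on the subsets of $\{1,\dots,q\}$, with $Z(\varnothing)=0$ and $\operatorname{var}\{Z(A)-Z(A')\}=\phi(A\triangle A')$. Suppose that $\phi\le C_1q$, and that $\phi(A)\ge c_1q$ whenever $|A|\ge\epsilon q$. Let $\mathcal B$ be a nonempty family of subsets. Suppose that a uniformly random subset lies within distance $\epsilon q$ of $\mathcal B$ with probability at most $e^{-c_1q}$. Then*
$$E\max Z-E\max_{\mathcal B}Z\ge c_2q\quad\text{for all }q\ge q_0,$$
*where $c_2>0$ and $q_0$ depend only on $c_1$ and $C_1$.*

*Proof.* Write $M=E\max Z$, $M_{\mathcal B}=E\max_{\mathcal B}Z$ and $b=4(C_1q)^{1/2}$. By (F3) and Chebyshev's inequality, the maximum of $Z$ over a fixed family is within $b$ of its mean with probability at least $15/16$.

Draw $K=\lfloor e^{c_1q/3}\rfloor$ independent uniform subsets $\Theta_1,\dots,\Theta_K$, independently of $Z$. Let $A_l$ maximize $Z$ over $\{A\triangle\Theta_l:A\in\mathcal B\}$, with a fixed rule for ties. An expected maximum depends only on the increment variances, so $E\{Z(A_l)\mid\Theta_l\}=M_{\mathcal B}$. By Markov's inequality, with probability at least $7/8$, at least half of the indices satisfy $Z(A_l)\ge M_{\mathcal B}-b$.

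For $l\ne l'$, the set $A_l\triangle\Theta_{l'}$ is uniform, while $A_{l'}\triangle\Theta_{l'}\in\mathcal B$. Hence $P(|A_l\triangle A_{l'}|<\epsilon q)\le e^{-c_1q}$. With probability at least $1-e^{-c_1q/3}$, all the $A_l$ are therefore at mutual distance at least $\epsilon q$.

Let $Z'$ be an independent copy of $Z$. On the two events just described, (F3) shows that the maximum of $Z'(A_l)$ over the good indices has conditional mean at least $c_3q$. Thus, for large $q$ and each fixed $t\in[0,\pi/2]$, with probability at least $1/2$,
$$\max(Z\cos t+Z'\sin t)\ge M_{\mathcal B}\cos t+c_3q\sin t-2b.$$
The left side has the law of $\max Z$, so the right side is at most $M+b$. Optimizing over $t$ gives
$$M+3b\ge(M_{\mathcal B}^2+c_3^2q^2)^{1/2}.$$
Since $0\le M_{\mathcal B}\le(2C_1\log2)^{1/2}q$, the claim follows. ∎

### Appendix B. Proof of Theorem 1

Let $P_A$ be the orthogonal projection of $\mathbb R^q$ onto the span of the rows of $\Sigma_\varepsilon^{1/2}$ indexed by $A$. Define
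$$\Delta(A,A')=\|P_A\otimes P_A-P_{A'}\otimes P_{A'}\|_F=\{|A|^2+|A'|^2-2(\operatorname{tr}P_AP_{A'})^2\}^{1/2}.$$
Below, $k$ ranges over $1\le k\le\min(d_n,q)$, and $\ell_k=k\{1+\log(q/k)\}$. There are at most $\exp(\ell_k)$ subsets of size at most $k$. Also $\sum_k\exp(-\ell_k)\to0$ and $\max_k\ell_k=o(n)$. Since $L=o(k_n)$, we have $\ell_k\le2kL=o(k^2)$ uniformly for $k\ge k_n$.

Fix one of the $V+1$ training samples. Let $m'\in\{m,n\}$ be its size, put $\tau^2=1/(m'\pi_+\pi_-)$, and drop the index $v$. QDA is affine equivariant, so we may replace $X_{(\mathcal T\cup A)}$ by $(U,e^A)$. Here $e^A$ lists the coordinates of $P_Ae$ in an orthonormal basis of the range of $P_A$. In class $y$, the vector $x_y=(\Sigma_y^{-1/2}(U-\mu_y),e^A)$ is standard normal. With sums over the training sample, put
$$(1+t_y,\ a_y,\ M_y)=\frac1{m'\pi_y}\sum_{i:Y_i=y}(1,\ x_{y,i},\ x_{y,i}x_{y,i}^\top-I).$$
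Let $\psi_A$ be the vector of all entries of $(t_y,a_y,M_y)$ for $y=\pm1$.

**Lemma 4.** *With probability tending to one, the following statements hold uniformly over $k$ and over $|A|,|A'|\le k$.*

*(i) $|\psi_A|^2\le C(k^2+\ell_k)/n$ and $\|g_A\|\le C|\psi_A|$.*

*(ii) If $k\ge k_n$, then*
$$\int g_A^2\,d\nu=\frac{\omega\tau^2|A|^2}2+o\Big(\frac{k^2}n\Big),\qquad \int|g_A-g_{A'}|\,d\nu=\frac{\omega\tau}{\sqrt\pi}\Delta(A,A')+o\Big(\frac k{\sqrt n}\Big).$$

*(iii) For fixed $K$ and $r=k_n/\sqrt n$, $\max_{|A|\le Kk_n}\|g_A-\tilde g_A\|=o(r)$.*

*Proof.* The vector $\psi_A$ is an average of independent centered vectors. By (F1), their unit linear functionals have $j$th moments at most $j!\,C^j$. Apply (F2) on a $1/2$-net of the unit sphere, which in dimension $d$ has at most $5^d$ points, and take a union bound over $A$ and $k$. A specified $d$-dimensional subvector of $\psi_A$ then has norm at most $C\{(d+\ell_k)/n\}^{1/2}$. This gives the first part of (i).

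In the coordinates $x_y$, the fitted mean is $\bar a=a_y/(1+t_y)$. The fitted covariance is $\hat\Sigma=I+M_y/(1+t_y)-\bar a\bar a^\top$. Let $F=I-\hat\Sigma^{-1}$. The fitted log joint density in class $y$ minus the true one is
$$\log(1+t_y)+\bar a^\top(I-F)x_y+\tfrac12(x_y^\top Fx_y-\operatorname{tr}F)+\tfrac12\{\operatorname{tr}F+\log|I-F|\}-\tfrac12\bar a^\top(I-F)\bar a.$$
We have $\|F-M_y\|_F=O(|\psi_A|^2)$, and the last two terms are $O(|\psi_A|^2)$. Therefore, in the norm $\|\cdot\|$ and with constants free of the dimension,
$$g_A=\sum_{y=\pm1}y\big\{t_y+a_y^\top x_y+\tfrac12(x_y^\top M_yx_y-\operatorname{tr}M_y)\big\}+O(|\psi_A|^2).\tag{A.7}$$
This completes (i).

The summands of $\psi_A-\tilde\psi_A$ are centered and vanish off the strip. By the Cauchy–Schwarz inequality, their unit linear functionals have $j$th moments at most $w^{1/2}j!\,C^j$. The same net argument gives $|\psi_A-\tilde\psi_A|\le C(w^{1/4}r+r^2)$ for $|A|\le Kk_n$. With (A.7), this proves (iii).

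For (ii), define
$$Q(M)=\tfrac12(e^\top Me-\operatorname{tr}M),\qquad G=\frac1{m'}\sum_i\frac{Y_i}{\pi_{Y_i}}(e_ie_i^\top-I).$$
Apart from the off-diagonal entries of the $e^A$-blocks of $M_\pm$, the vector $\psi_A$ has $O(k)$ coordinates. These have norm $O\{(\ell_k/n)^{1/2}\}=o(k/\sqrt n)$. Hence
$$\|g_A-Q(P_AGP_A)\|=o(k/\sqrt n).\tag{A.8}$$

Put $\bar A=A\cup A'$, and write $P_{\bar A}GP_{\bar A}$ in the basis defining $e^{\bar A}$. Condition on the labels and on the first $l-1$ coordinates of all the $e_i^{\bar A}$. The column $(G_{jl})_{j<l}$ is then centered normal. Its covariance $\Gamma_l$ is a leading block of
$$m'^{-2}\sum_i\pi_{Y_i}^{-2}e_i^{\bar A}(e_i^{\bar A})^\top.$$
By (F2) on a $1/4$-net, and because $\ell_k=o(n)$, this matrix is $\tau^2\{I+o(1)\}$ in operator norm, uniformly in $\bar A$.

For fixed $\bar A$, the vectors $\Gamma_l^{-1/2}(G_{jl})_{j<l}$ are independent and standard normal. Use them as the upper triangle of a symmetric matrix $\Xi$ with zero diagonal.

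If independent $N(0,2)$ entries were put on the diagonal, we would have
$$E\langle P_A\Xi P_A,P_{A'}\Xi P_{A'}\rangle=(\operatorname{tr}P_AP_{A'})^2+\operatorname{tr}\{(P_AP_{A'})^2\}.$$
Omitting the diagonal changes this by $O(k)$. Thus
$$E\|P_A\Xi P_A-P_{A'}\Xi P_{A'}\|_F^2=\Delta(A,A')^2+O(k).$$
Also $E\|\Xi\|_{\rm op}\le C\sqrt k$. Gaussian concentration for Lipschitz functions, with a union bound over pairs and over $k$, now gives
$$\|P_A\Xi P_A-P_{A'}\Xi P_{A'}\|_F=\Delta(A,A')+O(\ell_k^{1/2}),\qquad\|\Xi\|_{\rm op}\le C\ell_k^{1/2},\qquad\|\Xi\|_F\le Ck.$$
The last bound, with the bounds on $\Gamma_l$ and on the diagonal entries, gives $\|P_{\bar A}GP_{\bar A}-\tau\Xi\|_F=o(k/\sqrt n)$.

Finally, for symmetric $M$,
$$EQ(M)^2=\|M\|_F^2/2,\qquad E|Q(M)|=\|M\|_F/\sqrt\pi+O(\|M\|_{\rm op}).$$
The second formula follows by diagonalizing $M$ and using the $L^1$ Berry–Esseen bound (Chen et al., 2011). That bound says that a sum of independent centered variables $\zeta_j$ is within Wasserstein distance $C\sum E|\zeta_j|^3/\sum E\zeta_j^2$ of the centered normal law with the same variance. Combining these formulas with (A.8) proves (ii). ∎

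We now prove the theorem. From here on, $\tau^2=1/(m\pi_+\pi_-)$ and $\sigma^2=\omega\tau/(n\sqrt{2\pi})$. The definitions (2.3) give
$$\omega\tau^2k_n^2/8=\rho_n,\qquad\sigma k_n\sqrt{2L}=2\rho_n.\tag{A.9}$$

*Step 1: large models.* For $|A|=k\ge k_n$, Lemmas 1 and 4 give $D(A)\ge ck^2/n$. Applying (A.4) with $a\le Ck/\sqrt n$ and $x=\ell_k$ gives
$$|N(A)|\le C\{kL^{1/2}n^{-3/4}+kL/n\}\le Ckk_n/n.$$
These bounds hold for all such $A$ with probability tending to one. We may therefore fix $K\ge2$ so that $D(A)+N(A)\ge\rho_n$ whenever $|A|>Kk_n$.

On $\mathcal F=\{A:|A|\le Kk_n\}$, the same lemmas give, uniformly,
$$D(A)=\rho_n\{t_A^2+o_p(1)\},\qquad\mathcal E(\mathcal T\cup A)=\frac mn\rho_n\{t_A^2+o_p(1)\},\qquad t_A=\frac{|A|}{k_n}.\tag{A.10}$$
Lemma 2 applies to $\mathcal F$ with $r=k_n/\sqrt n$ and $H=2Kk_nL$, so that $\Lambda\asymp\rho_n$. By (F5) and Lemma 4, we may take $Z$ with increment variances $\sqrt2\,\sigma^2\Delta(A,A')$.

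*Step 2: an upper bound on the gain from noise.* Fix $t\in(0,K]$ and let $k=\lfloor tk_n\rfloor$, so that $\ell_k\sim kL$. On $\{|A|\le k\}$, the increment variances of $Z$ are at most $2\sigma^2k$. Comparison with independent $N(0,\sigma^2k)$ variables gives
$$E\max_{|A|\le k}Z\le\sigma(2k\ell_k)^{1/2}=\{2t+o(1)\}\rho_n.$$
Apply Lemma 2 on a finite grid of values of $t$, and then let the mesh decrease. Since the families are nested, we obtain
$$N(A)\ge-\rho_n\{2t_A+o_p(1)\}\quad\text{uniformly on }\mathcal F.\tag{A.11}$$

*Step 3: a matching lower bound.* We use a consequence of the paving theorem of Marcus et al. (2015). If $M$ is a symmetric $q\times q$ matrix with zero diagonal and $0<\epsilon<1$, then $M$ has a principal submatrix of order at least $c\epsilon^4q$ and norm at most $\epsilon\|M\|_{\rm op}$.

Apply this to the correlation matrix of $\Sigma_\varepsilon$ minus $I$, with $\epsilon=1/(\lambda_nL)$. We obtain a set $J$ with $\log(q/|J|)=o(L)$ whose correlation matrix $\Omega$ satisfies $\|\Omega-I\|_{\rm op}\le1/L$.

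Let $k=\lfloor k_n\rfloor$. Uniformly over $k$-subsets $A,A'$ of $J$,
$$\operatorname{tr}P_AP_{A'}=\|\Omega_{AA}^{-1/2}\Omega_{AA'}\Omega_{A'A'}^{-1/2}\|_F^2=|A\cap A'|+o(k).$$
Since $(k^2-x^2)^{1/2}\ge k-x$ for $0\le x\le k$, it follows that
$$\operatorname{var}\{Z(A)-Z(A')\}\ge2\sigma^2(k-|A\cap A'|)-o(\sigma^2k).$$
The leading term is the increment variance of $\sigma\sum_{j\in A}\zeta_j$, where the $\zeta_j$ are independent standard normal variables. Form $k$ disjoint blocks of size $\lfloor|J|/k\rfloor$ in $J$, and pick the largest $\zeta_j$ in each. Because $\log(|J|/k)\sim L$, (F3) gives
$$E\max_{A\subset J,\,|A|=k}Z\ge\{1-o(1)\}\sigma k\sqrt{2L}=\{2-o(1)\}\rho_n.$$
By Lemma 2 and (A.10), some $A$ of size $k$ has $D(A)+N(A)\le-\rho_n\{1-o_p(1)\}$.

*Step 4: conclusion.* Since $L\to\infty$, we have $R_n=R^*+O_p(n^{-1/2})=R^*+o_p(\rho_n)$. By (A.5), (A.10) and (A.11), uniformly on $\mathcal F$,
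$$\mathrm{CV}(\mathcal T\cup A)-R^*\ge\rho_n\{(t_A-1)^2-1-o_p(1)\}.\tag{A.12}$$
Steps 1 and 3 now force $t_{\hat A}\to1$ in probability and $\mathrm{CV}(\hat{\mathcal S})=R^*-\rho_n\{1+o_p(1)\}$. The excess error follows from (A.10). Inequality (2.4) follows from Step 1, (A.10) and (A.12). ∎

### Appendix C. Proof of Proposition 1

Let $\mathcal L(\mathcal S)$ be the maximized log likelihood. If $\mathcal S'\subset\mathcal S$, both models contain the same unrestricted regression of $X_{(\mathcal S^c)}$ on $X_{(\mathcal S)}$. Hence $\mathcal L(\mathcal S)-\mathcal L(\mathcal S')$ can be computed from $(Y,X_{(\mathcal S)})$ alone.

Let $\Pi$ be the true law of $(Y,X_{(\mathcal S)})$, and let $\hat\Pi$ be its QDA fit. The fit matches the empirical class frequencies and the first two class moments. Its log likelihood therefore exceeds that of any two-class normal law $\Pi'$ by exactly $n\,\mathrm{KL}(\hat\Pi\|\Pi')$.

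For $\mathcal S=\mathcal T\cup A$ with $|A|=k\ge1$, Lemma 4(i) gives, uniformly and with probability tending to one,
$$\mathcal L(\mathcal S)-\mathcal L(\mathcal T)\le n\,\mathrm{KL}(\hat\Pi\|\Pi)\le Cn|\psi_A|^2\le C(k^2+k\log p)=o(n).\tag{A.13}$$
The additional penalty is at least $\frac12k^2\log n$. Thus $\mathcal T$ beats every such model with $k$ above a fixed constant.

For a candidate $\mathcal S'\not\supset\mathcal T$, put $\mathcal S=\mathcal S'\cup\mathcal T$. Under any law $\Pi'$ in model $\mathcal S'$, the Bayes rule uses only $X_{(\mathcal S')}$. By (C2), $\Pi'$ is at total variation distance at least $c_0/2$ from $\Pi$. By (A.13) and Pinsker's inequality, $\hat\Pi$ is at distance $o_p(1)$ from $\Pi$, uniformly. A second use of Pinsker's inequality gives $\mathcal L(\mathcal S)-\mathcal L(\mathcal S')\ge cn$. Consequently $\mathcal L(\mathcal T)-\mathcal L(\mathcal S')\ge cn-o(n)$, while $\mathcal S'$ saves at most $O(\log n)$ in penalty.

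With probability tending to one, the BIC therefore selects $\mathcal T\cup A$ with $|A|$ bounded. Lemmas 1 and 4(i) bound its excess error by $Cn^{-1}\log n$. ∎

### Appendix D. Proof of Theorem 2

By affine equivariance, we may assume that $X=(U,e)=Y\mu/2+\varepsilon$. Here $\mu=(\gamma,\beta)$, the vector $\varepsilon\sim N(0,I_p)$ is independent of $Y$, and $\kappa=(\pi_+\pi_-)^{-1}+|\gamma|^2$. Put $r^2=q(\delta^2+1/n)$. In both parts of the theorem, $r\to0$ and $n^{-1/2}=o(r)$.

*Step 1: expansion of the fits.* Fix a training sample of size $m'$, with class sizes $m_\pm$. Let $a_y$ be the average of $\varepsilon$ in class $y$, and let $I+F$ be the pooled covariance matrix. Standard bounds for normal samples show that $|a_y|$ and $\|F\|_{\rm op}$ are $O_p\{(p/n)^{1/2}\}=O_p(r)$.

Define $\zeta=a_+-a_--F(\gamma^\top,0)^\top$. Uniformly over $\mathcal S\supset\mathcal T$, the fitted slope is
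$$(I+F_{(\mathcal S)})^{-1}(\mu+a_+-a_-)_{(\mathcal S)}=\mu_{(\mathcal S)}+\zeta_{(\mathcal S)}+O_p(r^2).$$
The fitted intercept is $\log(m_+/m_-)$ minus the inner product of this slope with $(a_++a_-)_{(\mathcal S)}/2$. It differs from $\log(\pi_+/\pi_-)$ by $O_p(n^{-1/2}+r^2)$. Also $\zeta_{(\mathcal T)}=O_p(n^{-1/2})$. Restoring the index $v$, we obtain
$$\max_A\Big\|g_{A,v}-\sum_{j\in A}(\delta+\zeta_{vj})e_j\Big\|=o_p(r).\tag{A.14}$$

For $j\in\mathcal T^c$, we have $\zeta_{vj}=\sum_ih_i\varepsilon_{ij}$, where
$$h_i=Y_i/m_{Y_i}-\gamma^\top(\varepsilon_i-a_{Y_i})_{(\mathcal T)}/m'.$$
The $h_i$ depend only on the pairs $(Y_l,U_l)$. Given these pairs, the $\zeta_{vj}$ are therefore independent over $j$ and centered normal, with variance $\sum_ih_i^2=\{\kappa+o_p(1)\}/m'$.

Replacing $h_i$ by $(Y_i/\pi_{Y_i}-\gamma^\top\varepsilon_{i(\mathcal T)})/m'$ changes the vector $(\zeta_{vj})_{j\in\mathcal T^c}$ by $o_p\{(q/n)^{1/2}\}$ in norm. Make this replacement in both the original and the resampled data. The difference of the two resulting vectors is an average of independent centered vectors that vanish off the strip. Its mean squared norm is at most $Cw^{1/2}q/n$. Hence
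$$\sum_{j\in\mathcal T^c}(\zeta_{vj}-\tilde\zeta_{vj})^2=o_p(q/n),\qquad0\le v\le V.\tag{A.15}$$

*Step 2: the Gaussian process.* By (A.14) and (A.15), Lemma 2 applies to all subsets, with $H=q$ and $\Lambda=(rq/n)^{1/2}$. Adding $V$ independent fields from (F5), we may take $Z(\varnothing)=0$ and
$$\operatorname{var}\{Z(A)-Z(A')\mid\mathcal G\}=\frac{\omega\sqrt{2/\pi}}{nV}\sum_{v=1}^V\Big\{\sum_{j\in A\triangle A'}(\delta+\tilde\zeta_{vj})^2\Big\}^{1/2}.$$
This depends on $A$ and $A'$ only through $A\triangle A'$. With probability tending to one, it is at most $Cr/n$.

Fix $\epsilon>0$. By conditional normality and the law of large numbers, there is $c>0$ such that, with probability tending to one, at most $\epsilon q/2$ indices satisfy $(\delta+\tilde\zeta_{1j})^2<cr^2/q$. On that event, the variance is at least $c_\epsilon r/n$ whenever $|A\triangle A'|\ge\epsilon q$. Thus $(qn/r)^{1/2}Z$ satisfies the variance conditions of Lemma 3.

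*Step 3: proof of (a).* The condition on $z_n$ gives $r^3=o(q/n)$, which is equivalent to $r^2=o(\Lambda)$. By Lemma 1, $\max_A|D(A)|=O_p(r^2)=o_p(\Lambda)$.

Let $x_1,\dots,x_q$ be $\mathcal G$-measurable, with $\sum_jx_j^2\le C_2q$ with probability tending to one. Fix $t>0$ and define
$$\mathcal B=\Big\{A:\Big|\sum_{j\in A}x_j-\frac12\sum_{j=1}^qx_j\Big|>2tq\Big\},\qquad\epsilon=t^2/C_2.$$
By the Cauchy–Schwarz inequality, changing at most $\epsilon q$ elements of $A$ changes the sum by at most $tq$. By Hoeffding's inequality, a uniform subset therefore lies within distance $\epsilon q$ of $\mathcal B$ with probability at most $2\exp(-2t^2q/C_2)$.

Lemmas 2 and 3 now show that, whenever $\mathcal B$ is nonempty,
$$\min_{\mathcal B}N-\min N\ge\{c-o_p(1)\}\Lambda.$$
Since $D$ is uniformly $o_p(\Lambda)$, we have $P(\hat A\in\mathcal B)\to0$. As $t$ was arbitrary,
$$\sum_{j\in\hat A}x_j=\frac12\sum_{j=1}^qx_j+o_p(q).\tag{A.16}$$

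Taking $x_j=I(j\in J)$ proves the claim about $|\hat{\mathcal S}\cap J|$. Taking $x_j=n\tilde\zeta_{0j}^2$ and using (A.15) gives $\sum_{j\in\hat A}\zeta_{0j}^2=\{\kappa/2+o_p(1)\}q/n$. By (A.2) and (A.14),
$$\mathcal E(\hat{\mathcal S})=\frac\omega4\Big\{\sum_{j\in\hat A}\zeta_{0j}^2+\delta^2(q-|\hat A|)\Big\}+o_p(r^2)=\{1+o_p(1)\}\frac{\omega q}8\Big(\frac\kappa n+\delta^2\Big).$$
The same expansion gives $\mathcal E(\mathcal S_F)=\omega\kappa q/(4n)+o_p(r^2)$. This yields the limit of the ratio. In particular, when $z=\infty$, the numerator has exact order $r^2$ and the denominator is $o_p(r^2)$.

*Step 4: proof of (b).* Now $r^2\sim q\delta^2$ and $\Lambda=o(r^2)$. By Lemmas 1 and 2 and (A.14), uniformly in $A$,
$$\mathrm{CV}(\mathcal T\cup A)-\mathrm{CV}(\mathcal S_F)=\frac\omega4\delta^2(q-|A|)+o_p(q\delta^2).$$
The left side is nonpositive at $\hat A$, so $q-|\hat A|=o_p(q)$. ∎
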